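\documentclass[preprint,pre,12pt]{revtex4-1}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Band-centre singularity of the mean spectral density for regular trees with off-diagonal disorder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean spectral density of a regular tree with coordination number $K+1\geq 3$, zero diagonal and i.i.d.\ off-diagonal elements $V$ has been predicted to have a singularity $|E|^{(K-1)/2}$ at the band centre. We determine the leading singular term, including its amplitude, whenever the law of $|V|$ has a power tail of exponent $a$ at zero or at infinity, the other tail being lighter by a power or of the same form. The term is proportional to $|E|^{(K+1)a/2-1}$, with explicit logarithmic factors in borderline cases. For $(K+1)a>2$ the result holds pointwise. Otherwise it holds for the integrated density, and pointwise under a mild regularity condition. Neither weak disorder nor large $K$ is required. For Gaussian or uniform elements this proves the predicted cusp when $K=2,3,4$ and gives its correct form for all larger $K$.
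\end{abstract}

\maketitle

\section{Introduction}\label{introduction}

A random matrix with zero diagonal which lives on a bipartite graph has a spectrum symmetric about $E=0$, and its mean spectral density $\rho(E)$ is often singular at this point. The classical example is the chain with random hopping, where Dyson \cite{dyson} found a divergence of the form $1/\big|E\ln^3|E|\big|$. The integrated version of his law is now proved for a wide class of distributions \cite{kotowski}. Here we ask the same question on a tree.

Let each vertex have $K+1$ neighbors, with $K\geq 2$. Let $M$ be the Hermitian matrix whose only non-zero elements sit on the edges and are independent copies of a random variable $V\neq 0$. Its mean spectral measure is also the limiting eigenvalue distribution of large random regular graphs with the same weights \cite{resolvent,weighted}. Removing a vertex leaves independent branches, so the Green function at the root of a branch satisfies, in distribution, the tree equation \cite{aat}
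\begin{equation}
G(z)=\Big(-z-\sum_{j=1}^K|V_j|^2G_j(z)\Big)^{-1},\qquad \im z>0\ .
\label{te}
\end{equation}

Bapst and Semerjian \cite{bapst} solved this equation numerically for $V$ uniform on a symmetric interval. They saw a cusp at the band centre and proposed, on non-rigorous grounds, that
\begin{equation}
\rho(E)\simeq\rho(0)-\alpha|E|^{(K-1)/2},\qquad E\to0\ .
\label{peak}
\end{equation}
Bogomolny and Giraud \cite{bg} met the same peak for Gaussian $V$ and related it to small subgraphs cut off by weak bonds. They approximated the real solution of \eqref{te} by a self-consistent Cauchy law, which leads to the single defect approximation of \cite{monasson} and to several variants. Such approximations rely on $K$ being large, whereas the peak is most visible when $K$ is small.

We know of no proof of \eqref{peak}. Wegner-type bounds for random hopping degenerate at $E=0$ \cite{klopp}. The analyses of the tree equation in \cite{acosta,klein,fhs,arras,kaminaga} start from a solvable limit, such as Cauchy disorder, weak or strong disorder, or large degree. For unweighted random trees, the atom at zero and the presence of extended states at zero have been studied without a small parameter \cite{rank,coste}, but these works do not give the shape of the density.

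It is not hard to see that a vertex whose $K+1$ bonds are all weak produces a term of the order written in \eqref{peak}. The difficulty is that the branches attached to this vertex depend on $E$ as well. One has to control the solution of the nonlinear equation \eqref{te} beyond the order $(K-1)/2$, at real energies and with no small parameter.

This is what we do below. We assume only that $|V|$ is not constant and has a finite positive and a finite negative moment. We prove that, up to a polynomial and an error of explicit order, the spectral measure near zero is that of a single site attached to the exact zero-energy solution of \eqref{te}. For laws with power tails this yields the exponent and the amplitude of the singularity. In particular, \eqref{peak} holds for Gaussian and uniform weights when $K=2,3,4$. It needs a logarithm when $K=5$, and the singular term changes sign when $K=6,7,8$. Very strong bonds turn out to produce the same kind of singularity as very weak ones.

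The results are stated in Section~\ref{density}. Section~\ref{zero} constructs the zero-energy solution and shows that the tree equation linearized around it is invertible. Section~\ref{beyond} controls the solution at small non-zero energies, and Section~\ref{defect} deduces the single defect formula. Section~\ref{bonds} evaluates this formula for weak and for strong bonds. Section~\ref{conclusion} lists what remains open.

\section{Spectral density}\label{density}

The matrix $M$ is almost surely essentially self-adjoint, on the tree and on each branch. Indeed, if $K\Prob(|V|>v_0)<1$, the edges with $|V|>v_0$ form finite clusters. The tree is then exhausted by finite sets whose boundary edges have $|V|\leq v_0$, and summation by parts over these sets excludes square-summable solutions of $M\psi=\pm\ii\psi$.

Let $\mu$ be the mean spectral measure at a vertex. Put $w=|V|^2$ and $\Pi=\{\zeta:\re\zeta>0\}$, and write $G(\ii\zeta)=\ii\, y(\zeta)$. Then $y(\zeta)$ is a random holomorphic map of $\Pi$ into itself, with $0<y(t)\leq 1/t$ for $t>0$, and
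\begin{equation}
y(\zeta)\overset{d}{=}\frac{1}{\zeta+\sum_{j=1}^Kw_jy_j(\zeta)}\ ,\qquad
m(\zeta)\equiv\int\frac{\mu(\dd E)}{\zeta+\ii E}=\E\,\frac{1}{\zeta+\sum_{j=1}^{K+1}w_jy_j(\zeta)}\ .
\label{te_y}
\end{equation}
Variables with different indices are always independent copies. The measure $\mu$ is even and is the weak limit of $\pi^{-1}\re m(\delta+\ii E)\,\dd E$ as $\delta\downarrow 0$.

We shall see that $y(t)$ converges in law, as $t\downarrow0$, to a solution $y\in(0,\infty)$ of
\begin{equation}
y\overset{d}{=}\Big(\sum_{j=1}^Kw_jy_j\Big)^{-1}.
\label{te_0}
\end{equation}
With this solution we define
\begin{equation}
S=\sum_{j=1}^{K+1}w_jy_j\ ,\qquad m_0(\zeta)=\E\,\frac{1}{\zeta+S}\ ,\qquad \rho_0(E)=\frac1\pi\,\E\,\frac{S}{S^2+E^2}\ .
\label{rho_0}
\end{equation}
The function $\rho_0$ is a mixture of Cauchy densities. It describes one site at energy $E$ whose surroundings are held at zero energy.

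We call the law of $V$ \emph{regular} if $\ln|V|$ has a density of bounded variation which is monotone near $-\infty$ and near $+\infty$.

\begin{theorem}[single defect formula]\label{thm_defect}
Let $K\geq2$, let $|V|$ be non-constant, and suppose that
\begin{equation}
\E\,\big(w^{\theta}+w^{-\theta}\big)<\infty
\label{moment}
\end{equation}
for some $\theta>0$. Put $\omega=(K+1)\theta$ and $c=\min\{1,(K-1)\theta\}$. Then $y(t)$ converges in law to a solution $y\in(0,\infty)$ of \eqref{te_0}, and the following statements hold for every $\tau<\omega+c$.

(i) There is an even polynomial $P_1$ such that, as $E\downarrow 0$,
\begin{equation}
\mu([-E,E])=\int_{-E}^E\big(\rho_0(x)+P_1(x)\big)\,\dd x+O(E^\tau)\ .
\label{integrated}
\end{equation}

(ii) If $\omega>1$, then near zero $\mu$ has a density $\rho$ which is of class $C^k$ for all integers $0\leq k<\omega-1$. Moreover $\rho(0)=\rho_0(0)$, and for an even polynomial $P_2$
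\begin{equation}
\rho(E)=\rho_0(E)+P_2(E)+O(|E|^{\tau-1})\ .
\label{pointwise}
\end{equation}

(iii) If the law of $V$ is regular, then for any value of $\omega$ the measure $\mu$ has a continuous density in a punctured neighborhood of zero, and \eqref{pointwise} holds.
\end{theorem}

No density of $V$ is needed in (i) and (ii). For instance, if $|V|$ takes two non-zero values, then $\theta$ is arbitrary, and for every $k$ the density is $C^k$ in some neighborhood of zero.

A singularity of finite order appears for power tails. Fix $a>0$. We consider three cases, in which $b_\pm$ are positive constants:
\begin{itemize}
\item[(W)] $\Prob(|V|<v)\sim b_-v^a$ as $v\to0$, and $\E|V|^{a'}<\infty$ for some $a'>a$;
\item[(S)] $\Prob(|V|>v)\sim b_+v^{-a}$ as $v\to\infty$, and $\E|V|^{-a'}<\infty$ for some $a'>a$;
\item[(WS)] both of these tail asymptotics hold.
\end{itemize}
In these cases set, respectively,
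\begin{equation}
\kappa=b_-\,\E y^{-a/2},\qquad \kappa=Kb_+\,\E y^{a/2}\,\E|V|^{-a},\qquad \kappa=\tfrac a2Kb_-b_+\,\E y^{a/2}.
\label{kappa}
\end{equation}
Let $\ell=0$ in the first two cases and $\ell=K+1$ in the third, and put
\begin{equation}
\nu=\frac{(K+1)a}{2}\ ,\qquad A=\frac{\big(\kappa\,\Gamma(1+a/2)\big)^{K+1}}{\Gamma(1+\nu)}\ .
\end{equation}
The singular term will be
\begin{equation}
\Psi(E)=\nu A\,|E|^{\nu-1}\times
\begin{cases}
\dfrac{\ln^{\ell}(1/|E|)}{2\cos(\pi\nu/2)}\ ,&\nu\notin\{1,3,5,\ldots\},\\[3mm]
(-1)^{(\nu-1)/2}\,\dfrac{\ln^{\ell+1}(1/|E|)}{\pi(\ell+1)}\ ,&\nu\in\{1,3,5,\ldots\}.
\end{cases}
\label{psi}
\end{equation}

\begin{theorem}[band-centre singularity]\label{thm_peak}
Let $K\geq2$ and assume (W), (S) or (WS). Then $0<\kappa<\infty$.

(i) If $\nu>1$, then near zero $\mu$ has a continuous density, and
\begin{equation}
\rho(E)=P(E)+(1+o(1))\,\Psi(E),\qquad E\to0\ ,
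\end{equation}
where $P$ is an even polynomial of degree less than $\nu-1$ with $P(0)=\pi^{-1}\E S^{-1}$.

(ii) If $\nu\leq1$, then $\mu([-E,E])\sim\int_{-E}^E\Psi(x)\,\dd x$ as $E\downarrow 0$. If in addition the law of $V$ is regular, the density diverges as $\rho(E)\sim\Psi(E)$.
\end{theorem}

To compare with \eqref{peak}, let $V$ be real, with a density $p$ continuous and positive at zero and with $\E|V|^{a'}<\infty$ for some $a'>1$. This is case (W) with $a=1$ and $b_-=2p(0)$. Unless $K\equiv1\pmod 4$ we get
\begin{equation}
\rho(E)=P(E)-(\alpha+o(1))|E|^{(K-1)/2},\qquad
\alpha=-\frac{\big(\sqrt\pi\,p(0)\,\E y^{-1/2}\big)^{K+1}}{2\,\Gamma\big(\frac{K+1}{2}\big)\cos\frac{\pi(K+1)}{4}}\ .
\label{alpha}
\end{equation}
For $K=2,3,4$ the polynomial reduces to $\rho(0)$ and $\alpha>0$, which is \eqref{peak}. For $K=5$ the difference $\rho(0)-\rho(E)$ is asymptotic to a positive multiple of $E^2\ln(1/|E|)$, and for $K=6,7,8$ one has $\alpha<0$. The moment condition cannot be dropped: Cauchy distributed weights belong to case (WS) and give an extra factor $\ln^{K+1}(1/|E|)$.

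\section{Zero-energy solution}\label{zero}

Until the end of Section~\ref{defect} we work under the assumptions of Theorem~\ref{thm_defect}. Constants $C$ may depend on $K$, on $\theta$, on the law of $V$ and on orders of derivatives.

\subsection{Notation}

Following Froese, Hasler and Spitzer \cite{fhs}, we measure closeness to the boundary of $\Pi$ by means of the hyperbolic distance $d$. Let
\begin{equation}
\gamma(u)=\frac{1+|u|^2}{\re u}=2\cosh d(u,1)\ ,\qquad \bar w=\max\{w,1/w\}\ .
\end{equation}
For $u,u'\in\Pi$ and for $|\zeta|\leq1$, $\re\zeta\geq0$, one has
\begin{equation}
\begin{gathered}
\gamma(1/u)=\gamma(u),\qquad \gamma(wu)\leq\bar w\gamma(u),\qquad \gamma(u)\geq\max\{2,1/\re u\},\\
\gamma(u+u')\leq\gamma(u)+\gamma(u')\leq\gamma(u)\gamma(u'),\qquad \gamma(\zeta+u)\leq3\gamma(u)\ .
\end{gathered}
\label{gamma}
\end{equation}
Subadditivity follows from the Cauchy--Schwarz inequality, and the rest is immediate.

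Let $\cA$ and $\cB$ be the Banach spaces of holomorphic functions on $\Pi$ with the norms
\begin{equation}
\|F\|_\cA=\sup_u\frac{|F(u)|}{\gamma(u)^\theta}\ ,\qquad \|F\|_\cB=\sup_u\frac{|F(u)|\re u}{\gamma(u)^\theta}\ .
\end{equation}
On the disc $|u'-u|\leq\frac12\re u$ we have $\gamma(u')\leq C\gamma(u)$. Cauchy's inequality therefore gives
\begin{equation}
|F^{(j)}(u)|\leq C\|F\|_\cA\frac{\gamma(u)^\theta}{(\re u)^{j}}\ ,\qquad
|F^{(j)}(u)|\leq C\|F\|_\cB\frac{\gamma(u)^\theta}{(\re u)^{j+1}}\ .
\label{cauchy}
\end{equation}
Conversely, integration along the geodesic from $1$ to $u$ gives $\|F-F(1)\|_\cA\leq C\|F'\|_\cB$. So differentiation is an isomorphism from $\cA/\mathbb{C}$ onto $\cB$.

By a measure on $\Pi$ we mean a complex measure $\sigma$ with $\int\gamma^\theta\,\dd|\sigma|<\infty$. We write $\sigma(F)=\int F\,\dd\sigma$ and use the seminorm
\begin{equation}
\|\sigma\|=\sup\{|\sigma(F)|:\|F\|_\cA\leq1\}\ .
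\end{equation}
If $F$ is holomorphic on $\Pi^k$ and $|F|\leq\prod_i\gamma(y_i)^\theta$, integrating one variable at a time gives
\begin{equation}
\Big|\int F\,\dd\sigma_1\cdots\dd\sigma_k\Big|\leq\prod_i\|\sigma_i\|\ .
\label{product}
\end{equation}

Let $\lambda_\zeta$ be the law of $y(\zeta)$. By the Schwarz--Pick lemma,
\[
\gamma(y(\zeta))\leq\gamma(\zeta)\gamma(y(1))\leq\gamma(\zeta)\Big(2+\sum_{j=1}^Kw_j\Big).
\]
Hence $\lambda_\zeta(\gamma^\theta)$ is locally bounded in $\Pi$, and $\lambda_\zeta(F)$ is holomorphic in $\zeta$ for $F\in\cA$. By Cauchy's formula, $\lambda_\zeta$ is continuous for the seminorm, and $\partial_\zeta^j\lambda_\zeta(F)=\lambda^{(j)}_\zeta(F)$ for a measure $\lambda_\zeta^{(j)}$ given by a contour integral of the laws $\lambda_{\zeta'}$. For $j\geq1$ this measure has total mass zero.

\subsection{Existence}

\begin{lemma}\label{existence}
There are a sequence $t_n\downarrow0$ and a law $\lambda_0$ on $(0,\infty)$, solving \eqref{te_0}, such that $\lambda_0(\gamma^\theta)<\infty$ and $\|\lambda_{t_n}-\lambda_0\|\to0$.
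\end{lemma}

For real $\zeta$, Eq.~\eqref{te_y} is the recursion of a monomer-dimer model \cite{heilmann}. The first half of the proof is a count of dimers of the kind used in \cite{rank,coste}.

\begin{proof}
Choose $t_n\downarrow0$ so that $\lambda_{t_n}$ converges weakly on $[0,\infty]$ to a law $\lambda_0$. All operations in \eqref{te_0} are continuous on $[0,\infty]$, so $\lambda_0$ solves this equation. Its atoms $q_0$ at $0$ and $q_\infty$ at $\infty$ satisfy $q_\infty=q_0^K$. In particular $q_\infty<1$. We claim that $q_\infty=0$, and hence $q_0=0$.

Take $K+1$ independent variables $y_j$ with law $\lambda_{t_n}$, realized so that $y_j\to Y_j\in[0,\infty]$ almost surely as $n\to\infty$. Put
\[
y_j'=\Big(t_n+\sum_{k\neq j}w_ky_k\Big)^{-1},\qquad
p_j=\frac{w_jy_j}{t_n+\sum_kw_ky_k}=\frac{w_jy_jy_j'}{1+w_jy_jy_j'}\ ,
\]
and let $Y_j'$ be the limit of $y_j'$. The variables $y_j$ and $y_j'$ are i.i.d.\ and independent of $w_j$. Exchanging them gives
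\[
\E\sum_j\Big(p_j-\frac{1}{K+1}\Big)\mathbf 1_{\{y_j>T,\ y_j'<1/T\}}
=\E\sum_j\Big(p_j-\frac{1}{K+1}\Big)\mathbf 1_{\{y_j<1/T,\ y_j'>T\}}\ .
\]
Let $n\to\infty$ and then $T\to\infty$. With a vanishing error, the two events may be replaced by $\{Y_j=\infty,\,Y_j'=0\}$ and $\{Y_j=0,\,Y_j'=\infty\}$.

The second event says that all $Y_k$ vanish. It does not depend on $j$, and $\sum_jp_j\leq1$, so the right-hand side is at most zero in the limit. The first event says that $Y_j=\infty$ and that the number $I$ of infinite $Y_k$ is at least two. In that case the $p_j$ with $Y_j=\infty$ have a sum tending to one. The left-hand side therefore tends to $\E[(1-I/(K+1))\mathbf 1_{\{I\geq2\}}]$. Since $K\geq2$, this forces $\Prob(I=2)=0$. But $I$ is binomial with parameter $q_\infty<1$, so $q_\infty=0$.

It remains to control the tails. Iterate \eqref{te_y} twice at $\zeta=t_n\leq 1$, and denote the value at the root by $y_0$. For a grandchild $x$ of the root, with parent $v$, we have
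\[
y_0=\frac{1}{R'+w_v/(R+w_xy_x)}\ ,
\]
where $R$ and $R'$ are each the sum of $t_n$ and of $K-1$ terms $w_jy_j$. Thus $\gamma(y_0)\leq Z_x\equiv1/R'+R'+w_v/R$ for every $x$. The triple $(Z_x,w_v,w_x)$ is independent of $y_x$, and $Z_x$ is tight in $n$ by the first part of the proof. Also $\gamma(y_0)\leq9\sum_x\bar w_v\bar w_x\gamma(y_x)$ by \eqref{gamma}. Hence
\[
\E\big[\gamma(y_0)^\theta\mathbf 1_{\{\gamma(y_0)>T\}}\big]\leq
C\,\E\big[(\bar w_v\bar w_x)^\theta\mathbf 1_{\{Z_x>T\}}\big]\,\lambda_{t_n}(\gamma^\theta)
\leq\varepsilon(T)\,\lambda_{t_n}(\gamma^\theta)\ ,
\]
where $\varepsilon(T)$ does not depend on $n$ and tends to zero as $T\to\infty$. Taking $\varepsilon(T)\leq1/2$ shows that the finite numbers $\lambda_{t_n}(\gamma^\theta)$ are at most $2T^\theta$. The same inequality then shows that $\gamma^\theta$ is uniformly integrable. As the unit ball of $\cA$ is equicontinuous on compact sets, $\|\lambda_{t_n}-\lambda_0\|\to0$.
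\end{proof}

\subsection{Linearized tree equation}

Let $R=\sum_{j=2}^Kw_jy_j$, where the $y_j$ have law $\lambda_0$. Define
\begin{equation}
LF(x)=K\,\E F\Big(\frac{1}{R+wx}\Big),\qquad
QF(x)=-\E\,\frac{w}{x^2}F\Big(\frac wx\Big),\qquad
\Lambda F(x)=K\,\E\,(QF)(x+R)\ .
\end{equation}
By \eqref{gamma}, $L$ is bounded on $\cA$. Since $\re(w/x)=w\re x/|x|^2$, the operators $Q$ and $\Lambda$ are bounded on $\cB$.

Linearization of the tree equation around a known solution goes back to \cite{acosta,klein}. A Fredholm argument at zero energy was used for heavy-tailed matrices in \cite{guionnet}. In our case the solution is not explicit, and the eigenvalue $1$ is excluded by a sign argument.

\begin{lemma}\label{invertible}
The operator $1-L$ is invertible on $\cA$, and $1-\Lambda$ is invertible on $\cB$.
\end{lemma}

\begin{proof}
We have $L^2F=K^2\,\E\, F\circ\psi$ with $\psi(x)=1/(R'+w'/(R+wx))$, where $(R',w')$ is an independent copy of $(R,w)$. The set $\psi(\Pi)$ is relatively compact in $\Pi$. Moreover $\gamma(\psi(x))\leq Z\gamma(x)$, where $Z=\gamma(R)\gamma(R')\bar w\bar w'$ and $\E Z^\theta<\infty$. If $\|F_n\|_\cA\leq1$ and $F_n\to F$ locally uniformly, then
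\[
\|L^2(F_n-F)\|_\cA\leq K^2\,\E\min\Big\{2Z^\theta,\ \sup_{\psi(\Pi)}|F_n-F|\Big\}\to0\ .
\]
By Montel's theorem $L^2$ is compact. The Fredholm alternative applies, and it suffices to prove that $LF=F$ implies $F=0$.

We may take $F$ real on the positive axis. Put $g(x)=xF'(x)$ for $x>0$. By \eqref{cauchy}, $g$ is integrable for $\lambda_0$. Let $y_0=1/\sum_{j=1}^Kw_jy_j$ and $p_j=w_jy_jy_0$, so that $p_j>0$ and $\sum_jp_j=1$. Differentiating $LF=F$ gives $g(y_1)=-K\,\E[p_1g(y_0)\,|\,y_1]$. Multiply by $\operatorname{sgn}g(y_1)$, average, and use the symmetry in $j$ together with the fact that $y_0$ has law $\lambda_0$. The result is
\[
\E|g(y_0)|=-\E\Big[g(y_0)\sum_{j=1}^Kp_j\operatorname{sgn}g(y_j)\Big]\ .
\]
So, almost surely, whenever $g(y_0)\neq0$ all the $g(y_j)$ have the opposite sign. The numbers $q_\pm=\Prob(\pm g(y_0)>0)$ thus satisfy $q_+\leq q_-^K$, $q_-\leq q_+^K$ and $q_++q_-\leq1$. Hence $q_\pm=0$, and $g$ vanishes on the support of $\lambda_0$.

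This support has at least two points, because $w$ is not constant. It is invariant under $x\mapsto1/(R+wx)$ for any positive $R$ and $w$ in the supports of their laws. That map is injective, and its iterates converge to a positive fixed point. The support therefore has an accumulation point in $(0,\infty)$. It follows that $F$ is constant, and $L1=K\neq 1$ gives $F=0$.

For the second claim, write $L=L_1L_2$ with $L_1F(x)=\E F(wx)$ and $L_2F(x)=K\,\E F(1/(R+x))$. Both are bounded on $\cA$. Then $1-L_2L_1$ is invertible too, with inverse $1+L_2(1-L)^{-1}L_1$. It maps the constants onto themselves, so it is invertible on $\cA/\mathbb{C}$. Finally $(L_2L_1F)'=\Lambda F'$.
\end{proof}

\section{Beyond zero energy}\label{beyond}

From now on $\zeta$ lies in a half-disc $D=\{\zeta\in\Pi:|\zeta|<r_0\}$, whose radius $r_0\leq1$ will be decreased finitely many times. We write
\begin{equation}
\delta=\re\zeta,\qquad d_0=1,\qquad d_j=\delta^{c-j}\quad(j\geq1)\ .
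\end{equation}
Note that $d_j\leq\delta^{-j}$. As in the classical theory of Hardy and Littlewood \cite{duren}, smoothness of order $s$ up to the imaginary axis will be expressed by a bound $\delta^{s-N}$ on a high derivative of order $N$.

\subsection{Basic estimates}

Let $J(U)=1/U$, and for a holomorphic function $F$ put
\begin{equation}
[F](u;\sigma_1,\ldots,\sigma_k)=\E\int F\Big(u+\sum_{i=1}^kw_iy_i\Big)\prod_{i=1}^k\sigma_i(\dd y_i)\ .
\end{equation}
The bracket is symmetric and multilinear in the measures, and $\partial$ will denote its derivative in $u$. In this notation \eqref{te_y} reads
\begin{equation}
\lambda_\zeta(F)=[F\circ J](\zeta;\underbrace{\lambda_\zeta,\ldots,\lambda_\zeta}_{K})\ ,\qquad
m(\zeta)=[J](\zeta;\underbrace{\lambda_\zeta,\ldots,\lambda_\zeta}_{K+1})\ .
\label{te_bracket}
\end{equation}
Composition with $J$ is an isometry of $\cA$.

\begin{lemma}\label{estimates}
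If $\|\sigma_i\|\leq1$ for all $i$, then for integers $j\geq0$
\begin{align}
|\partial^j[F](\zeta;\sigma_1,\ldots,\sigma_K)|&\leq Cd_j\|F\|_\cA\ ,\label{a}\\
\|\partial^j[F](\,\cdot+\zeta;\sigma_1,\ldots,\sigma_{K-1})\|_\cB&\leq Cd_j\|F\|_\cB\ ,\label{b}\\
|\partial^j[F](\zeta;\sigma_1,\ldots,\sigma_K)|&\leq Cd_{j+1}\|F\|_\cB\ ,\label{c}
\end{align}
and for integers $j\geq0$ in the indicated ranges
\begin{align}
\|\partial^j[J](\,\cdot+\zeta;\sigma_1,\ldots,\sigma_K)\|_\cB&\leq C\delta^{\omega-j}&&(j\geq\omega),\label{d}\\
|\partial^j[J](\zeta;\sigma_1,\ldots,\sigma_{K+1})|&\leq C\delta^{\omega-1-j}&&(j\geq\omega-1).\label{e}
\end{align}
For $j=0$, the bounds \eqref{a} and \eqref{b} also hold at $\zeta=0$. The difference between the brackets at $\zeta$ and at $0$ obeys the same two bounds with $d_0$ replaced by $|\zeta|^c$.
\end{lemma}

\begin{proof}
Let $U=\zeta+u_1+\cdots+u_k$ with $u_i\in\Pi$. By \eqref{gamma}, $\gamma(U)\leq3k\max_i\gamma(u_i)$ and $1/\re U\leq\min_i\gamma(u_i)$. Therefore
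\begin{equation}
\frac{\gamma(U)^r}{(\re U)^s}\leq C\prod_{i=1}^k\gamma(u_i)^\theta
\qquad\text{if}\quad 0\leq r\leq\theta,\quad s\geq0,\quad r+s\leq k\theta\ .
\label{maxmin}
\end{equation}
We take $u_i=w_iy_i$. In \eqref{b} and \eqref{d} the free variable $x$ is counted as one more summand.

Bound the derivative of the integrand by \eqref{cauchy}, or by $|J^{(j)}(U)|\leq j!\,(\re U)^{-j-1}$. In \eqref{b} and \eqref{d}, replace one factor $1/\re U$ by $1/\re x$. Then apply \eqref{maxmin} with the following values. For \eqref{a} and \eqref{b} with $j=0$, take $(k,r,s)=(K,\theta,0)$. For the same bounds with $j\geq1$, and for \eqref{c}, take $(K,\theta,c)$. For \eqref{d} and \eqref{e}, take $(K+1,0,\omega)$. Bound the remaining power of $1/\re U$ by the same power of $1/\delta$.

Since $\gamma(u_i)\leq\bar w_i\gamma(y_i)$, the average over the weights is finite by \eqref{moment}, and \eqref{product} gives all five bounds.

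For the last claim, integrate the bound for $j=1$ from $0$ to $t=|\zeta|$ and then along the segment from $t$ to $\zeta$. On this segment $\re(\zeta+v(t-\zeta))\geq vt$ for $0\leq v\leq1$, so the integral is $O(t^c)$.
\end{proof}

\subsection{First order}

\begin{lemma}\label{first}
For $r_0$ small enough and $\zeta\in D$,
\begin{equation}
\|\lambda_\zeta-\lambda_0\|\leq C|\zeta|^c,\qquad \|\lambda_\zeta^{(j)}\|\leq Cd_j\quad(j\geq0)\ .
\label{holder}
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=\lambda_\zeta-\lambda_0$ and suppose that $\|\sigma\|\leq1$. In the first equation of \eqref{te_bracket}, replace the first argument $\zeta$ by $0$ and expand in powers of $\sigma$. The constant term is $\lambda_0(F)$ and the linear term is $\sigma(LF)$. Lemma~\ref{estimates} gives
\[
|\sigma(F-LF)|\leq C\big(|\zeta|^c+\|\sigma\|^2\big)\|F\|_\cA\ .
\]
By Lemma~\ref{invertible}, $\|\sigma\|\leq C_1(|\zeta|^c+\|\sigma\|^2)$ for some $C_1\geq1$.

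If $4C_1^2r_0^c<1$, this inequality excludes the value $\|\sigma\|=1/(2C_1)$. Now $\|\sigma\|$ is continuous on the connected set $D$ and tends to zero along $t_n$. So it stays below $1/(2C_1)$ in all of $D$, and then $\|\sigma\|\leq2C_1|\zeta|^c$.

Next differentiate the same equation in $\zeta$. Lemma~\ref{estimates} and the bound just proved give
\[
|\lambda_\zeta'(F-LF)|\leq C\big(d_1+|\zeta|^c\|\lambda_\zeta'\|\big)\|F\|_\cA\ .
\]
For small $r_0$ it follows that $\|\lambda_\zeta'\|\leq Cd_1$. Cauchy's inequality on circles of radius $\delta/2$ gives the higher derivatives in a smaller half-disc.
\end{proof}

Testing \eqref{holder} on the functions $\mathrm e^{-sy}$, $s>0$, shows that $\lambda_t\to\lambda_0$ weakly as $t\downarrow0$. This is the first statement of Theorem~\ref{thm_defect}. In particular $\lambda_0$ does not depend on $\theta$.

\subsection{Higher orders}

A vertex with $K$ weak bonds is a sharp resonance of its own branch. It is a resonance of the whole tree only if its last bond is weak too. To benefit from this we attach one more self-energy $x\in\Pi$ to the root of the branch, and study
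\begin{equation}
\hat\sigma(x)=\int\frac{\sigma(\dd y)}{x+1/y}\ ,\qquad
h_\zeta(x)\equiv\hat\lambda_\zeta(x)=[J](x+\zeta;\underbrace{\lambda_\zeta,\ldots,\lambda_\zeta}_K)\ .
\label{h}
\end{equation}
We write $h_\zeta^{(n)}=\partial_\zeta^nh_\zeta$, which is the transform of $\lambda_\zeta^{(n)}$. The identity
\[
\frac{1}{U+wy}=\frac1U-\frac{w}{U^2}\,\frac{1}{w/U+1/y}
\]
shows that, whenever $\sigma_1$ has total mass zero,
\begin{equation}
[J](u;\sigma_1,\sigma_2,\ldots,\sigma_k)=[Q\hat\sigma_1](u;\sigma_2,\ldots,\sigma_k)\ .
\label{reciprocity}
\end{equation}

\begin{lemma}\label{higher}
For $r_0$ small enough and all sufficiently large $n$, one has $\|h_\zeta^{(n)}\|_\cB\leq C\delta^{\omega-n}$ in $D$.
\end{lemma}

\begin{proof}
Call $s$ admissible if $\|h^{(n)}_\zeta\|_\cB\leq C\delta^{s-n}$ for some $n$ in some half-disc. By Cauchy's inequality the bound then holds for all larger $n$ in a smaller half-disc. Since $|h_\zeta(x)|\leq1/\re x$, the value $s=0$ is admissible and all these norms are finite. It suffices to show that if $s$ is admissible, so is $s'=\min\{s+c,\omega\}$.

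Take $n\geq\omega$ such that the bound for $s$ holds from order $n$ on. Differentiate \eqref{h} $N=(K+1)n$ times. The result is a linear combination of terms
\[
\partial^{n_0}[J](x+\zeta;\lambda_\zeta^{(n_1)},\ldots,\lambda_\zeta^{(n_K)})\ ,\qquad n_0+\cdots+n_K=N\ .
\]
In each term some $n_i$ is at least $n$. (This is the usual way of passing from separate to joint smoothness.) There are three possibilities.

If $n_0\geq n$, the norm of the term in $\cB$ is $O(\delta^{\omega-N})$ by \eqref{d} and \eqref{holder}.

If $n\leq n_i<N$ for some $i\geq1$, say $i=1$, we use \eqref{reciprocity}, \eqref{b} and \eqref{holder}. The norm is at most $C\delta^{s-n_1}\prod_{i\neq1}d_{n_i}$. One of the other indices is positive, so this is $O(\delta^{s+c-N})$.

The remaining $K$ terms have $n_i=N$ for some $i\geq1$. By \eqref{reciprocity} their sum is $K[Qh_\zeta^{(N)}](x+\zeta;\lambda_\zeta,\ldots,\lambda_\zeta)$, with $K-1$ measures. By Lemmas~\ref{estimates} and \ref{first}, it differs from $\Lambda h_\zeta^{(N)}$ by at most $C|\zeta|^c\|h_\zeta^{(N)}\|_\cB$ in norm.

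Altogether,
\[
\|(1-\Lambda)h_\zeta^{(N)}\|_\cB\leq C\delta^{s'-N}+C|\zeta|^c\|h_\zeta^{(N)}\|_\cB\ .
\]
For small $r_0$, Lemma~\ref{invertible} shows that $s'$ is admissible.
\end{proof}

\section{Single defect formula}\label{defect}

We can now compare $m$ with $m_0(\zeta)=[J](\zeta;\lambda_0,\ldots,\lambda_0)$.

\begin{lemma}\label{comparison}
There is an integer $N>\omega+1$ such that in $D$
\begin{equation}
\big|(m-m_0)^{(N)}(\zeta)\big|\leq C|\zeta|^c\delta^{\omega-1-N}\ .
\label{main}
\end{equation}
If the law of $V$ is regular, then also
\begin{equation}
\Big|\frac{\dd^N}{\dd\zeta^N}\big(\zeta m(\zeta)-\zeta m_0(\zeta)\big)\Big|\leq C|\zeta|^c\delta^{\omega-N}\ .
\label{main_regular}
\end{equation}
\end{lemma}

\begin{proof}
Take $n\geq\omega$ such that Lemma~\ref{higher} holds from order $n$ on, and let $N=(K+2)n$. By \eqref{te_bracket}, $m^{(N)}$ is a linear combination of terms
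\[
\partial^{n_0}[J](\zeta;\lambda_\zeta^{(n_1)},\ldots,\lambda_\zeta^{(n_{K+1})})\ ,\qquad n_0+\cdots+n_{K+1}=N\ .
\]
The term with $n_0=N$ differs from $m_0^{(N)}$ by $O(|\zeta|^c\delta^{\omega-1-N})$. This follows from \eqref{e} and \eqref{holder} on replacing the measures $\lambda_\zeta$ by $\lambda_0$ one at a time.

If $n\leq n_0<N$, at least one measure is differentiated, and the same estimates give $O(\delta^{\omega-1+c-N})$.

In every other term some $n_i$ with $i\geq1$ is at least $n$, say $n_1$. By \eqref{reciprocity}, \eqref{c} and Lemma~\ref{higher}, the term is at most
\[
Cd_{n_0+1}\,\delta^{\omega-n_1}\prod_{i\geq2}d_{n_i}\leq C\delta^{\omega-1+c-N}\ .
\]
Since $\delta\leq|\zeta|$, this proves \eqref{main}.

Now let the law be regular, and let $q$ be the density of $\xi=\ln w$. Monotonicity near $\pm\infty$ and \eqref{moment} imply $\int\mathrm e^{\theta|\xi|}|\dd q(\xi)|<\infty$. Put $\Phi(u)=u[J](u;\sigma_1,\ldots,\sigma_{K+1})$. For $U=u+\sum_iw_iy_i$ we have
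\[
\frac{\partial}{\partial u}\,\frac uU=-\sum_i\frac{\partial}{\partial\xi_i}\,\frac1U\ .
\]
After integration by parts, $\Phi'$ is therefore a sum of $K+1$ brackets $[J]$, in each of which the law of one $\xi_i$ is replaced by the signed measure $\dd q$. The proofs of \eqref{c}, \eqref{e} and \eqref{reciprocity}, and the bound on $Q$, use only the integrability of $\bar w_i^\theta$. They apply to these brackets and give
\begin{align*}
|\Phi^{(j)}(\zeta)|&\leq C\delta^{\omega-j}\prod_i\|\sigma_i\|&&(j\geq\omega),\\
|\Phi^{(j)}(\zeta)|&\leq Cd_j\|\hat\sigma_1\|_\cB\prod_{i\geq2}\|\sigma_i\|&&(j\geq1,\ \sigma_1(1)=0).
\end{align*}
By dominated convergence $\Phi(t)\to0$ as $t\downarrow0$. Integrating as in Lemma~\ref{estimates}, we see that the second bound also holds for $j=0$, with $|\zeta|^c$ in place of $d_0$. Using these bounds in the same three cases as before gives \eqref{main_regular}.
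\end{proof}

The passage to real energies is elementary.

\begin{lemma}\label{integration}
Let $F$ be holomorphic in $D$ and real on the real axis. Suppose that $|F^{(N)}(\zeta)|\leq C|\zeta|^c\delta^{s-N}$ with $s>0$ and $N>s+c$. Then $F$ extends continuously to the imaginary axis near zero. For every $\tau<s+c$ there is a real polynomial $P$ such that $F(\zeta)=P(\zeta)+O(|\zeta|^\tau)$ as $\zeta\to0$ with $\re\zeta\geq0$.
\end{lemma}

\begin{proof}
We may assume that $\tau$ is positive and not an integer. On the real axis $|F^{(N)}(t)|\leq Ct^{\tau-N}$. Successive integrations give $|F^{(j)}(t)|\leq Ct^{\tau-j}$ for $\tau<j\leq N$, and show that the derivatives of order less than $\tau$ have limits at zero. Subtract the corresponding Taylor polynomial $P$ from $F$. The bound then holds for all $0\leq j\leq N$.

For $|\zeta|\leq t<r_0$, Taylor's formula at $t$ reads
\[
F(\zeta)=\sum_{j<N}\frac{F^{(j)}(t)}{j!}(\zeta-t)^j+\frac{(\zeta-t)^N}{(N-1)!}\int_0^1v^{N-1}F^{(N)}\big(\zeta+v(t-\zeta)\big)\,\dd v\ .
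\]
The integrand is at most $Ct^{s+c-N}v^{s-1}$. The right-hand side is therefore continuous up to $\re\zeta=0$, and for $t=|\zeta|$ it is $O(|\zeta|^\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_defect}]
Note that $\rho_0(E)=\pi^{-1}\re m_0(\ii E)$ for $E\neq0$, and that $\re P(\ii E)$ is even for a real polynomial $P$.

(i) Let $F$ be a primitive of $m-m_0$ which is real on the real axis. By \eqref{main}, Lemma~\ref{integration} applies with $s=\omega$ and order $N+1$. Stieltjes inversion gives
\[
\mu([-E,E])-\int_{-E}^E\rho_0(x)\,\dd x=\frac2\pi\im F(\ii E)
\]
for all small $E>0$ which are not atoms of $\mu$. The right-hand side is continuous and vanishes at $E=0$. So $\mu$ has no atoms in a neighborhood of zero, and \eqref{integrated} follows.

(ii) For $k<\omega-1$, apply Lemma~\ref{integration} to $(m-m_0)^{(k)}$ with $s=\omega-1-k$. The function $m_0^{(k)}$ is also continuous up to the imaginary axis, because $\E S^{-\omega}\leq(\E(wy)^{-\theta})^{K+1}<\infty$. Hence $\rho(E)=\pi^{-1}\re m(\ii E)$ is of class $C^k$, and the case $k=0$ gives \eqref{pointwise}. Finally, \eqref{maxmin} with $(k,r,s)=(K+1,0,1)$, together with \eqref{product} and \eqref{holder}, gives $m(t)-m_0(t)=O(t^c)$. So $\rho(0)=\rho_0(0)$.

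(iii) By \eqref{main_regular}, Lemma~\ref{integration} applies to $F=\zeta(m-m_0)$ with $s=\omega$. We have $F(0)=\mu(\{0\})=0$, and division by $\zeta$ gives \eqref{pointwise}.
\end{proof}

\section{Weak and strong bonds}\label{bonds}

It remains to prove Theorem~\ref{thm_peak}. Put $\beta=a/2$. In all three cases \eqref{moment} holds for every $\theta<\beta$.

We first find the probability that $S$ is small. Let $X$ and $Y$ be independent and positive, with $\Prob(X>x)\sim bx^{-\beta}$ as $x\to\infty$. We use three standard facts.
\begin{itemize}
\item If $\E Y^r<\infty$ for some $r>\beta$, then $\Prob(XY>x)\sim b\,\E Y^\beta\,x^{-\beta}$ (Breiman's lemma \cite{breiman}).
\item The sum of $K$ independent copies of $X$ has a tail asymptotic to $Kbx^{-\beta}$ \cite{feller}.
\item If $\Prob(Y>x)\sim b'x^{-\beta}$, then $\Prob(XY>x)\sim\beta bb'x^{-\beta}\ln x$.
\end{itemize}
The last one follows by conditioning on $Y$. For a large fixed $T$, the event $Y>x/T$ contributes $O(x^{-\beta})$, while $\E[Y^\beta\mathbf 1_{\{Y\leq x/T\}}]\sim\beta b'\ln x$.

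By Lemma~\ref{existence}, $\E(wy)^{-\theta}<\infty$ for $0<\theta<\beta$. The right-hand side of \eqref{te_0} is at most $\prod_j(w_jy_j)^{-1/K}$. So $\E y^r<\infty$ for $0<r<K\beta$, and in particular for some $r>\beta$.

In case (W), Eq.~\eqref{te_0} then gives $\E y^{-r}\leq C\,\E w^r\,\E y^r<\infty$ for some $r>\beta$. We apply Breiman's lemma to the product of $1/w$ and $1/y$.

In cases (S) and (WS), the first two facts and \eqref{te_0} give
\[
\Prob(1/y>x)\sim Kb_+\,\E y^\beta\,x^{-\beta}\ .
\]
We multiply $1/y$ by $1/w$, using the first fact in case (S) and the third in case (WS).

The outcome, with $\kappa\in(0,\infty)$ as in \eqref{kappa}, is that $\Prob(wy\leq s)\sim\kappa s^\beta$ as $s\downarrow0$, with an extra factor $\ln(1/s)$ in case (WS). Karamata's Tauberian theorem \cite{feller} states that, for a positive variable $X$, the relation $\Prob(X\leq s)\sim bs^r\ln^j(1/s)$ as $s\downarrow 0$ is equivalent to $\E\,\mathrm e^{-xX}\sim b\,\Gamma(1+r)x^{-r}\ln^jx$ as $x\to\infty$. The Laplace transform of $S$ is the $(K+1)$-th power of that of $wy$. Hence
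\begin{equation}
H(s)\equiv\Prob(S\leq s)\sim As^\nu\ln^\ell(1/s),\qquad s\downarrow0\ .
\label{small_S}
\end{equation}

Next we expand $\rho_0$. Let $k\geq0$ be the integer with $2k-1<\nu\leq2k+1$, and let $f(x)=x^{1-2k}/(1+x^2)$. For $E>0$,
\begin{equation}
\pi\rho_0(E)=\sum_{j=0}^{k-1}(-1)^jE^{2j}\,\E S^{-2j-1}+\frac{(-1)^k}{E}\,\E f(S/E)\ .
\label{expansion}
\end{equation}
The moments in the sum are finite by \eqref{small_S}. Integration by parts gives
\[
\E f(S/E)=-\int_0^\infty H(Ex)f'(x)\,\dd x\ .
\]
By \eqref{small_S}, the ratio $H(Ex)/H(E)$ tends to $x^\nu$ as $E\downarrow0$. For any $\varepsilon>0$ and all small $E$ it is bounded by $C\max\{x^{\nu-\varepsilon},x^{\nu+\varepsilon}\}$.

If $\nu<2k+1$, dominated convergence gives
\[
\frac{\E f(S/E)}{H(E)}\to\nu\int_0^\infty\frac{x^{\nu-2k}}{1+x^2}\,\dd x=\frac{(-1)^k\pi\nu}{2\cos(\pi\nu/2)}\ .
\]
If $\nu=2k+1$, a bounded range of $x$ contributes $O(H(E))$, while $-f'(x)\sim\nu x^{-\nu-1}$ at infinity. Therefore
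\[
\E f(S/E)\sim\nu E^\nu\int_E^\infty\frac{H(s)}{s^{\nu+1}}\,\dd s\sim\frac{\nu A}{\ell+1}\,E^\nu\ln^{\ell+1}(1/E)\ .
\]
In both cases the last term of \eqref{expansion} is asymptotic to $\pi\Psi(E)$.

Finally, choose $\theta<\beta$ so close to $\beta$ that $\omega+c>\nu$, and also $\omega>1$ if $\nu>1$. This is possible because $c$ stays bounded away from zero as $\theta\uparrow\beta$. Apply Theorem~\ref{thm_defect} with some $\tau\in(\nu,\omega+c)$. The error in \eqref{pointwise} is then $o(\Psi)$, and so is every even monomial of degree at least $\nu-1$. The same holds after integration in \eqref{integrated}.

For $\nu>1$, part (ii) of Theorem~\ref{thm_defect} and \eqref{expansion} now give part (i) of Theorem~\ref{thm_peak}. For $\nu\leq1$, parts (i) and (iii) give part (ii). \qed

\section{Conclusion}\label{conclusion}

On a regular tree with $K\geq2$ and off-diagonal disorder of type (W), (S) or (WS), the leading singularity of the mean spectral density at the band centre is produced by single sites. Such a site is cut off in all $K+1$ directions, either by a weak bond or by a neighbor which is tied into a strong bond. Each direction contributes $a/2$ to the exponent $\nu$ of the integrated density. The rest of the tree enters the amplitude only through one moment of the zero-energy solution.

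The density is finite at zero when $(K+1)a>2$, and its average over $[-E,E]$ diverges otherwise. This is quite different from the chain, where the form of Dyson's singularity is insensitive to the distribution of the weights.

Three questions are not covered. Our method says nothing about laws for which \eqref{moment} fails for every $\theta>0$. For $\nu\leq1$ and laws which are not regular, we obtain only the integrated asymptotics. Finally, the results concern the infinite tree, and it would be interesting to know down to which energy scale they describe a finite random regular graph.

\end{document}
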